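# Where Identification Fails: Membership and Inclusion for Path Diagrams with at Most One Bow

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algebraic methods for linear structural equation models work by identifying the parameters, and say little about covariance matrices at which identification fails. We ask what a model looks like at those matrices. For bow-free acyclic path diagrams, we show that affine slices of the model and of its two closures can reproduce the image of any integer polynomial map and its two closures. As a result, these diagrams impose inequalities that do not follow from their algebraic constraints, and it is NP-hard to decide whether a given matrix satisfies all algebraic constraints. With a single bow, hardness extends to the comparison of two graphs, even if both are half-trek identifiable: algebraic inclusion becomes complete for approximate polynomial satisfiability, and inclusion up to closure becomes ∀∃ℝ-complete.

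## 1 Introduction

Causal discovery methods tell graphs apart by the constraints they impose on the observed distribution. In a linear structural equation model with latent confounders, a graph $G$ defines a set $\mathcal M(G)$ of covariance matrices. Data cannot separate this set from its topological closure $\operatorname{cl}\mathcal M(G)$. For computation, it is usually replaced by the *algebraic model* $\overline{\mathcal M}(G)$, which retains only the polynomial equalities.

Van Ommen [2024] showed that $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$ can be decided in randomized polynomial time if $G'$ is a bow-free acyclic path diagram (BAP). The algorithm draws a matrix from $\mathcal M(G)$ and solves linear systems to find parameters for $G'$. Call a matrix *degenerate* for $G'$ if one of these systems is singular. Among degenerate matrices, the constraints used by the algorithm can have spurious solutions. The algorithm is correct because the identity matrix is never degenerate for a BAP, so that a random point of $\mathcal M(G)$ is not degenerate either.

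In this paper, we ask about the part of the model that this argument avoids: *which degenerate matrices belong to the model and to its closures?* The answer determines whether the spurious solutions can be removed, whether the algebraic model of a BAP really is its topological closure, and whether the algorithm can be extended to graphs with bows.

We show that this part of the model can be as complicated as the image of an arbitrary polynomial map. This has three consequences.

- The identity $\overline{\mathcal M}(G)=\operatorname{cl}\mathcal M(G)$, asserted for BAPs in the proof of Theorem 5 of van Ommen [2024], fails on six nodes. That theorem itself remains true.
- Unless the polynomial hierarchy collapses, constraints with polynomial-size circuits cannot describe the algebraic models of all BAPs without positive definite spurious solutions.
- Unless NP ⊆ BPP, the inclusion test cannot be extended efficiently to graphs with even one bow.

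The table summarizes the complexity results. APS is an NP-hard problem defined in Section 2.1.

| Problem | Algebraic model | Topological closure |
|---|---|---|
| Inclusion in the model of a BAP [van Ommen, 2024] | randomized polynomial time | randomized polynomial time |
| Membership in the model of a BAP | APS-complete | ∃ℝ-complete |
| Inclusion in the model of an HTC-identifiable graph with one bow | APS-complete | ∀∃ℝ-complete |

Section 2 introduces our tools. Section 3.1 treats membership, and Section 3.2 treats inclusion. A discussion and conclusion follow in Sections 4 and 5, and the longer proofs are in Appendix A.

### 1.1 Related Work

Van Ommen and Mooij [2017] show that the model of an HTC-identifiable graph is described by equalities up to a set of lower dimension. Our results concern that set. Their Proposition 6 gives an inequality for a graph that is not generically identifiable, and Example 1 below finds the same inequality in a BAP. That BAPs can have non-identifiable points is known from Drton et al. [2011]. Van Ommen and Drton [2022] study spurious solutions and suggest that better constructions might avoid some of them. Corollary 6 limits what such constructions can achieve.

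Asiaee et al. [2026] consider inclusion of a BAP's algebraic model in that of a graph with bows. They show by a dimension count that it forces equality if the second graph has no more edges than the first. In our hard instances, the second graph has more edges.

Dörfler et al. [2024] encode real polynomial systems in the parameter fibres of general mixed graphs, and deduce that uniqueness of the parameters for a given matrix is ∀ℝ-hard. Hardness of exact membership for general graphs is in essence due to them, and we also use missing bidirected edges to impose bilinear equations. Closures pose a further difficulty: all equations hold only approximately, while the parameters may diverge.

Our encoding of arithmetic by points and lines is the von Staudt construction, familiar from Mnëv [1988]. Shitov [2016] encodes exact polynomial systems in rank-three matrix completion. NP-hardness of related closure problems was shown by Bläser et al. [2018] for border completion rank, and by Le et al. [2023] for factorizations with fixed support. Our Theorem 2 adds an error control that preserves the image of a map and both of its closures.

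## 2 Preliminaries

An *acyclic directed mixed graph* (ADMG) has directed and bidirected edges and no directed cycles. A *bow* is a pair of nodes joined by an edge of each kind, and a BAP is an ADMG without bows. The parameters of an ADMG $G$ are a matrix $\Lambda$ supported on the directed edges, and a symmetric matrix $\Omega$ supported on the diagonal and the bidirected edges. They determine
$$\Sigma=\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
By acyclicity, $\phi_G$ is a polynomial map.

The model $\mathcal M(G)$ consists of the positive definite values of $\phi_G$ at real parameters. An *algebraic constraint* is a polynomial that vanishes on $\mathcal M(G)$, and $\overline{\mathcal M}(G)$ is the set of positive definite matrices satisfying all algebraic constraints. We also take $\operatorname{cl}\mathcal M(G)$ within the positive definite cone.

We will use parameters from $K=\mathbb R$ or $K=\mathbb C$. Given a symmetric $\Sigma$, let $\operatorname{Cov}$ be the bilinear form with $\operatorname{Cov}(X_v,X_w)=\sigma_{vw}$ on linear combinations of symbols $X_v$. Given $\Lambda$, put $\epsilon_v=X_v-\sum_{w\in\mathrm{pa}(v)}\lambda_{wv}X_w$. Then $\Sigma=\phi_G(\Lambda,\Omega)$ for some $\Omega$ compatible with $G$ iff
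$$\operatorname{Cov}(\epsilon_v,\epsilon_w)=0\quad\text{for all }v\ne w\text{ not joined by a bidirected edge.}\tag{1}$$

A *half-trek* is a directed path, possibly of length zero and possibly preceded by one bidirected edge. A graph is *HTC-identifiable* [Foygel et al., 2012] if there are an ordering of its nodes and sets $Y_v$ of size $|\mathrm{pa}(v)|$ with the following properties:

- $Y_v$ contains neither $v$ nor any $w\leftrightarrow v$;
- a system of half-treks without sided intersection leads from $Y_v$ to $\mathrm{pa}(v)$;
- each node of $Y_v$ reachable from $v$ by a half-trek precedes $v$.

The parameters of such a graph are generically given by rational functions of $\Sigma$. For a BAP, one can take $Y_v=\mathrm{pa}(v)$.

### 2.1 Polynomial Maps and Their Closures

With a polynomial map $F:\mathbb R^k\to\mathbb R^m$ we associate three subsets of $\mathbb R^m$:
$$\operatorname{im}F=F(\mathbb R^k),\qquad \operatorname{cl}\operatorname{im}F,\qquad \overline{\operatorname{im}}\,F=\mathbb R^m\cap\operatorname{cl}F(\mathbb C^k).$$
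The topological and Zariski closures of $F(\mathbb C^k)$ coincide, by Chevalley's theorem and [Mumford, 1976, Theorem 2.33]. So $\overline{\operatorname{im}}\,F$ is the real zero set of the polynomials vanishing on $\operatorname{im}F$. For $F=\phi_G$, the positive definite parts of the three sets are $\mathcal M(G)$, $\operatorname{cl}\mathcal M(G)$ and $\overline{\mathcal M}(G)$.

Polynomial maps will be given by *circuits* using $+,-,\times$ and the constants $0,1$. *Approximate polynomial satisfiability* (APS) asks whether $0\in\overline{\operatorname{im}}\,F$ for a given circuit. It is NP-hard and in PSPACE, and it includes the problem of deciding the border rank of a tensor [Guo et al., 2018].

The classes ∃ℝ and ∀∃ℝ consist of the problems that reduce to deciding sentences over the reals with the indicated quantifier blocks. All our reductions are deterministic polynomial-time many-one reductions.

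### 2.2 Partial Covariances Are Inner Products

A *pattern* of rank $r$ is an undirected graph $(U,E)$ together with a *support* $S_u\subseteq\{0,\dots,r-1\}$ for each $u\in U$. It is *full* if every support is the whole index set. Its *Gram map* $g$ takes vectors $\mu_u\in K^r$, with $\mu_u$ zero outside $S_u$, to
$$g(\mu)=\big(\langle\mu_u,\mu_v\rangle\big)_{uv\in E}.$$
Here $\langle\alpha,\beta\rangle=\sum_i\alpha_i\beta_i$, without complex conjugation.

Gram maps appear in a model whenever a group of nodes has few parents.

**Lemma 1.** *Let $U$ and $C$ be disjoint sets of nodes of an ADMG $G$, with $\mathrm{pa}(u)\subseteq C$ for all $u\in U$. Let $E$ be a set of pairs from $U$, none joined by a bidirected edge, and define*
$$\rho(\Sigma)=\big(\Sigma_{uC}\Sigma_{CC}^{-1}\Sigma_{Cv}-\sigma_{uv}\big)_{uv\in E}.$$
*For real or complex parameters with $\Sigma_{CC}$ invertible,*
$$\rho(\Sigma)_{uv}=\gamma_u^T\Sigma_{CC}^{-1}\gamma_v,\qquad\text{where }\gamma_u=\operatorname{Cov}(X_C,\epsilon_u).\tag{2}$$
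*Hence $\rho$ maps $\mathcal M(G)$, $\operatorname{cl}\mathcal M(G)$ and $\overline{\mathcal M}(G)$ into $\operatorname{im}g$, $\operatorname{cl}\operatorname{im}g$ and $\overline{\operatorname{im}}\,g$ respectively, where $g$ belongs to the full pattern of rank $|C|$ on $(U,E)$.*

*Proof.* The expression $\operatorname{Cov}(A,X_C)\Sigma_{CC}^{-1}\operatorname{Cov}(X_C,B)-\operatorname{Cov}(A,B)$ does not change when a combination of $X_C$ is added to $A$ or $B$. So we may replace $X_u,X_v$ by $\epsilon_u,\epsilon_v$, and (1) gives (2).

Write $\Sigma_{CC}^{-1}=Q^TQ$. This is possible over $\mathbb C$, and over $\mathbb R$ if $\Sigma$ is positive definite. Then $\rho(\Sigma)=g(\mu)$ for $\mu_u=Q\gamma_u$. The claims about closures follow because $\rho$ is continuous at every positive definite matrix. ∎

**Example 1.** Consider the BAP $G$ with edges $a\to b\to c$ and $a\leftrightarrow c$, and with three more nodes $u,v,w$. Each of these has parent $c$ and bidirected edges to $a$ and $b$. By (2), the partial covariances given $c$ satisfy
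$$\sigma_{uv\cdot c}\,\sigma_{uw\cdot c}\,\sigma_{vw\cdot c}=-(\gamma_u\gamma_v\gamma_w)^2/\sigma_{cc}^3\le0\tag{3}$$
on $\mathcal M(G)$. The inequality therefore also holds on $\operatorname{cl}\mathcal M(G)$.

Let $\Sigma=\Sigma_0\oplus S$ be block diagonal, with blocks
$$\Sigma_0=\begin{bmatrix}1&1&1/2\\1&3/2&1\\1/2&1&1\end{bmatrix}\text{ on }a,b,c,\qquad S=\begin{bmatrix}1&1/2&1/2\\1/2&1&1/2\\1/2&1/2&1\end{bmatrix}\text{ on }u,v,w.$$
This matrix is positive definite and violates (3). However, $\lambda_{ab}=\lambda_{bc}=1$ gives
$$\operatorname{Cov}(\epsilon_a,\epsilon_b)=\operatorname{Cov}(\epsilon_b,\epsilon_c)=\operatorname{Cov}(\epsilon_c,X_c)=0.\tag{4}$$
The last equality is the degeneracy seen in Examples 1 and 3 of van Ommen [2024]. It makes $\epsilon_c$ uncorrelated with $\epsilon_u,\epsilon_v,\epsilon_w$, whatever the coefficients out of $c$ are. Taking all three coefficients equal to $\sqrt{-1/2}$ satisfies (1). So $\Sigma\in\overline{\mathcal M}(G)\setminus\operatorname{cl}\mathcal M(G)$.

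### 2.3 Gram Maps Simulate All Polynomial Maps

A *labelling* of a pattern assigns to each edge one of the symbols $0,1,y_1,\dots,y_m$, in such a way that each $y_i$ occurs exactly once and the edges labelled $1$ form a forest. It defines an affine map $\ell:\mathbb R^m\to\mathbb R^E$.

**Theorem 2.** *From a circuit for $F:\mathbb R^k\to\mathbb R^m$, one can construct in polynomial time a labelled pattern of rank three such that for all $y\in\mathbb R^m$,*
$$\begin{aligned}\ell(y)\in\operatorname{im}g&\iff y\in\operatorname{im}F,\\ \ell(y)\in\operatorname{cl}\operatorname{im}g&\iff y\in\operatorname{cl}\operatorname{im}F,\\ \ell(y)\in\overline{\operatorname{im}}\,g&\iff y\in\overline{\operatorname{im}}\,F.\end{aligned}$$

Intuitively, the vectors are points and lines in a plane, and their incidences evaluate the circuit. In a closure, incidences hold only up to errors that tend to zero. If an input $x_j$ diverges, the circuit can amplify these errors enough to produce a wrong output.

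We prevent this by adding, for each $j$, a copy of all lines that is forced to be rescaled by a high power of $1+x_j^2$. Relative to its size, a rescaled line must meet its points much more precisely. The copy belonging to the largest input is then precise enough to certify the output.

For the two closures, the supports can be dispensed with.

**Lemma 3.** *If only the last two equivalences are required in Theorem 2, the pattern can be taken to be full.*

Both results are proved in Appendix A.

## 3 Universality and Hardness

We now realize Gram maps inside graphical models. Lemma 1 gives one direction. For the other, we make the parents in $C$ degenerate as in (4), so that their children's coefficients can be chosen freely.

### 3.1 Testing a Covariance Matrix

**Theorem 4.** *From a circuit for $F:\mathbb R^k\to\mathbb R^m$, one can construct in polynomial time a BAP $G$ on $n$ nodes and an injective affine map $(y,t)\mapsto\Sigma(y,t)$ with rational coefficients, with the following property. Whenever $t\ge n\max(1,|y_1|,\dots,|y_m|)$, the matrix $\Sigma(y,t)$ is positive definite and*
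$$\begin{aligned}\Sigma(y,t)\in\mathcal M(G)&\iff y\in\operatorname{im}F,\\ \Sigma(y,t)\in\operatorname{cl}\mathcal M(G)&\iff y\in\operatorname{cl}\operatorname{im}F,\\ \Sigma(y,t)\in\overline{\mathcal M}(G)&\iff y\in\overline{\operatorname{im}}\,F.\end{aligned}$$

*Proof.* Take the pattern from Theorem 2. The nodes of $G$ are $U$ together with $a_i,b_i,c_i$ for $i=0,1,2$. Its edges are

- $a_i\to b_i\to c_i$ and $a_i\leftrightarrow c_i$;
- $c_i\to u$, $a_i\leftrightarrow u$ and $b_i\leftrightarrow u$ for $u\in U$ and $i\in S_u$;
- $u\leftrightarrow v$ for distinct $u,v\in U$ with $uv\notin E$.

This is a BAP. Let $S(y,t)$ be the symmetric matrix on $U$ with $t$ on the diagonal, $-\ell(y)_{uv}$ at $uv\in E$, and zero elsewhere. It is strictly diagonally dominant. So
$$\Sigma(y,t)=\Sigma_0\oplus\Sigma_0\oplus\Sigma_0\oplus S(y,t)$$
is positive definite. With $C=\{c_0,c_1,c_2\}$, it has $\rho(\Sigma(y,t))=\ell(y)$.

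For any parameters of $G$, $X_{c_i}$ is a combination of $\epsilon_{a_i},\epsilon_{b_i},\epsilon_{c_i}$. Hence $\Sigma_{CC}$ is diagonal, and $\gamma_u$ is zero outside $S_u$. Choosing $Q$ diagonal in the proof of Lemma 1 then gives vectors with the required supports. Together with Theorem 2, this proves the three implications from left to right.

Conversely, let $\mu$ be any vectors over $K$ with the required supports. Obtain $\Sigma^\mu$ from $\Sigma(y,t)$ by replacing the entries at $E$ by $-g(\mu)$. Put $\lambda_{a_ib_i}=\lambda_{b_ic_i}=1$ and $\epsilon_u=X_u+\sum_i\mu_{ui}X_{c_i}$. We check (1) for $\Sigma^\mu$.

- For the pairs $a_ib_i$, $b_ic_i$ and $c_iu$, it follows from (4).
- For pairs from different triples, and for $a_iu$ and $b_iu$ with $i\notin S_u$, it follows from the block structure.
- For $uv\in E$, we have $\operatorname{Cov}(\epsilon_u,\epsilon_v)=-g(\mu)_{uv}+\langle\mu_u,\mu_v\rangle=0$.

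So $\Sigma^\mu$ is a value of $\phi_G$ over $K$. If $g(\mu)$ equals or tends to $\ell(y)$, then $\Sigma^\mu$ equals or tends to $\Sigma(y,t)$. This proves the other three implications. ∎

For instance, let $f$ be any integer polynomial and take $F(x,s)=(x,f(x)-s^2)$. For large $t$, the matrix $\Sigma((x,0),t)$ satisfies all algebraic constraints, but it lies in $\operatorname{cl}\mathcal M(G)$ iff $f(x)\ge0$. In this sense, BAPs impose every integer polynomial inequality.

**Theorem 5.** *Given a BAP $G$ and a rational positive definite $\Sigma$, deciding $\Sigma\in\overline{\mathcal M}(G)$ is APS-complete. Deciding $\Sigma\in\operatorname{cl}\mathcal M(G)$ and deciding $\Sigma\in\mathcal M(G)$ are both ∃ℝ-complete.*

The proof applies Theorem 4 at $y=0$, and is given in Appendix A.3.

For a positive definite sample covariance matrix $\Sigma$, the Gaussian likelihood ratio statistic of $G$ against the saturated model is zero iff $\Sigma\in\operatorname{cl}\mathcal M(G)$. So it is ∃ℝ-hard to approximate this statistic within any multiplicative factor.

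Van Ommen and Drton [2022] call an ideal of constraints *PD-primary* if its spurious components lie outside the positive definite cone. For BAPs, their construction guarantees only that these components avoid the identity matrix. The next result shows that PD-primary ideals are unlikely to have efficiently computable generators, however many are allowed. Its argument is that of Bläser et al. [2018].

**Corollary 6.** *Suppose there is a polynomial $q$ such that for every BAP $G$ on $n$ nodes, $\overline{\mathcal M}(G)$ is the set of positive definite common zeros of a family of polynomials, each with a circuit of size at most $q(n)$. Then the polynomial hierarchy collapses.*

*Proof.* Under this assumption, $\Sigma\notin\overline{\mathcal M}(G)$ iff some circuit $f$ of size at most $q(n)$ has $f\circ\phi_G\equiv0$ and $f(\Sigma)\ne0$. Both conditions are identity tests for circuits, where for the second we track numerators and denominators separately. Such tests take randomized polynomial time [Ibarra and Moran, 1983]. So the complement of an NP-hard problem is in MA. Then coNP ⊆ AM, and the hierarchy collapses [Boppana et al., 1987]. ∎

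This applies in particular to determinantal constraints of polynomial size, as determinants have polynomial-size circuits.

### 3.2 Testing Model Inclusion

In a BAP, degeneracy requires special values of $\Sigma$. With a bow, it can be produced at generic points of another graph's model.

**Example 2.** Let $G'$ have edges $o\to p\to q$ and $p\leftrightarrow q$, and three more nodes $u,v,w$. Each of these has parent $q$ and bidirected edges to $o$ and $p$. The bow is identified by the instrument $o$. Let $G$ consist of $p\leftrightarrow q$ and a bidirected triangle on $u,v,w$.

In $\mathcal M(G)$, the instrument is uncorrelated with everything else, so $\lambda_{pq}$ is free. The choice $\lambda_{pq}=\sigma_{qq}/\sigma_{pq}$ gives $\operatorname{Cov}(\epsilon_q,X_q)=0$. With $\lambda_{op}=0$, all that remains of (1) is $\sigma_{uv}+\lambda_{qu}\lambda_{qv}\sigma_{qq}=0$ and its two analogues. These have a complex solution whenever the three covariances are nonzero. Hence $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$.

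But $G'$ imposes (3) with $q$ in place of $c$, and a nonempty open part of $\mathcal M(G)$ violates this inequality. So with one bow, algebraic inclusion no longer implies inclusion up to closure.

Lemma 3 calls for three degenerate parents. We obtain them from a single bow by passing its freedom on to other nodes. The forest condition on labellings lets generic covariances take the role of the constant $1$.

**Theorem 7.** *Let $F:\mathbb R^k\to\mathbb R^m$ be given by a circuit, let $0\le h\le m$, and put $Y=\mathbb R^h\times\{0\}^{m-h}$. One can construct in polynomial time a graph $G$ with only bidirected edges, and an HTC-identifiable ADMG $G'$ with exactly one bow, such that*
$$\begin{aligned}\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')&\iff Y\subseteq\overline{\operatorname{im}}\,F,\\ \operatorname{cl}\mathcal M(G)\subseteq\operatorname{cl}\mathcal M(G')&\iff Y\subseteq\operatorname{cl}\operatorname{im}F.\end{aligned}$$
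*If $h=0$, then $G$ is a forest.*

*Proof.* Take the full pattern from Lemma 3. Both graphs have nodes $U$, $o,p,q$, and $a_i,c_i$ for $i=0,1,2$.

The directed edges of $G'$ are
$$o\to p\to q\to a_i\to c_i\to u\qquad(i=0,1,2;\ u\in U).$$
Its bidirected edges are $p\leftrightarrow q$, and all pairs not joined by a directed edge except $oq$ and the pairs in $E$. The only bow is at $pq$. For HTC-identifiability, use a topological ordering, $Y_q=\{o\}$ with the half-trek $o\to p$, and $Y_v=\mathrm{pa}(v)$ with half-treks of length zero for $v\ne q$.

The edges of $G$ are $p\leftrightarrow q\leftrightarrow c_i\leftrightarrow a_i$, together with $u\leftrightarrow v$ for each $uv\in E$ whose label is among $1,y_1,\dots,y_h$. For $h=0$ this is a forest.

We prove both equivalences together. For the first, 'closure' refers to limits of values at arguments in $K=\mathbb C$, and for the second, in $K=\mathbb R$.

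Suppose the inclusion of models holds, and let $y\in Y$. For large $t$, the matrix $I\oplus S(y,t)$ is in $\mathcal M(G)$, with $S(y,t)$ defined as in the proof of Theorem 4. So it is in the closure of the model of $G'$. Lemma 1 with $C=\{c_0,c_1,c_2\}$ puts $\ell(y)$ in the closure of the image of $g$. By Lemma 3, $y$ is in the closure of the image of $F$.

Conversely, suppose $Y$ lies in the closure of the image of $F$. Let $\Sigma\in\mathcal M(G)$ have nonzero entries at all edges of $G$. Such matrices are dense in $\mathcal M(G)$, so it suffices to treat them.

As the edges labelled $1$ form a forest, there are nonzero reals $d_u$ with $-\sigma_{uv}=d_ud_v$ on all those edges. Each $y_i$ labels just one edge, so for some $y\in Y$,
$$-\sigma_{uv}=d_ud_v\,\ell(y)_{uv}\qquad\text{for all }uv\in E.$$
By Lemma 3, $\ell(y)$ is a limit of values of $g$ over $K$. After multiplying each vector $\mu_u$ by $d_u$, we have a sequence with $g(\mu)\to(-\sigma_{uv})_{uv\in E}$. Obtain $\Sigma^\mu$ from $\Sigma$ by replacing the entries at $E$ by $-g(\mu)$, so that $\Sigma^\mu\to\Sigma$.

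It remains to show that $\Sigma^\mu$ is a value of $\phi_{G'}$ over $K$. Choose $\Lambda$ so that $\epsilon_o=X_o$, $\epsilon_p=X_p$, and
$$\epsilon_q=X_q-\frac{\sigma_{qq}}{\sigma_{pq}}X_p,\qquad \epsilon_{c_i}=X_{c_i}-\frac{\sigma_{c_ic_i}}{\sigma_{a_ic_i}}X_{a_i},$$
$$\epsilon_{a_i}=X_{a_i}-\frac{\operatorname{Cov}(\epsilon_{c_i},X_{a_i})}{\sigma_{qc_i}}X_q,\qquad \epsilon_u=X_u+\sum_i\frac{\mu_{ui}}{\sqrt{\sigma_{c_ic_i}}}X_{c_i}.$$
We check (1) for each pair that has no bidirected edge in $G'$.

- For $op$ and $oq$: $X_o$ is uncorrelated with all other variables.
- For $qa_i$: $\epsilon_q$ is uncorrelated with both $X_q$ and $X_{a_i}$.
- For $a_ic_i$: this follows from $\operatorname{Cov}(\epsilon_{c_i},X_q)=\sigma_{qc_i}$.
- For $c_iu$: $\epsilon_{c_i}$ is uncorrelated with $X_u$ and with $X_{c_0},X_{c_1},X_{c_2}$.
- For $uv\in E$: $\operatorname{Cov}(\epsilon_u,\epsilon_v)=-g(\mu)_{uv}+\langle\mu_u,\mu_v\rangle=0$. ∎

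**Theorem 8.** *For ADMGs $G$ and $G'$, deciding $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$ is APS-complete, and deciding $\operatorname{cl}\mathcal M(G)\subseteq\operatorname{cl}\mathcal M(G')$ is ∀∃ℝ-complete. Both problems remain complete if $G$ has only bidirected edges and $G'$ is HTC-identifiable with exactly one bow. For the first problem, $G$ can also be required to be a forest.*

The proof is given in Appendix A.3. In particular, the inclusion problems for arbitrary ADMGs, with any number of bows and no identifiability assumption, reduce to the case of a single bow that has an instrument.

## 4 Discussion and Future Work

Theorem 5 of van Ommen [2024] states that algebraic inclusion and inclusion up to closure agree for BAPs. Although Example 1 contradicts a step in its proof, the statement can be recovered from the idea behind Theorem 1 of that paper.

Let $G'$ be a BAP, and solve the linear systems $\operatorname{Cov}(\epsilon_w,\epsilon_v)=0$, $w\in\mathrm{pa}(v)$, in topological order. At $\Sigma=I$, all coefficient matrices are identity matrices. So there is a polynomial $\Delta$ with $\Delta(I)\ne0$ such that the systems are nonsingular wherever $\Delta\ne0$, and their solutions have powers of $\Delta$ as denominators. For nonadjacent $v,w$, multiplying $\operatorname{Cov}(\epsilon_v,\epsilon_w)$ by a large power of $\Delta$ gives an algebraic constraint. By (1), every $\Sigma\in\overline{\mathcal M}(G')$ with $\Delta(\Sigma)\neq0$ is therefore in $\mathcal M(G')$. For any ADMG $G$ we have $I\in\mathcal M(G)$, so $\Delta\neq0$ on a dense subset of $\mathcal M(G)$. Thus algebraic inclusion implies inclusion up to closure. The converse is immediate.

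Our results concern the worst case. The graphs $G$ of Theorem 4 and $G'$ of Theorem 7 have at most three parents per node, but many bidirected edges. We do not know the complexity for graphs of bounded degree, or with fewer parents per node. It would also be useful to have a graphical characterization of the BAPs for which $\overline{\mathcal M}(G)=\operatorname{cl}\mathcal M(G)$.

## 5 Conclusion

We have shown that where identification fails, the model of a bow-free acyclic path diagram can reproduce the image of any integer polynomial map, along with both its closures. Comparisons between bow-free graphs are easy because they never depend on this part of the model. Tests of a single covariance matrix do depend on it, and so do inclusion tests as soon as the larger graph has one bow.

## Appendix A: Additional Proofs

Throughout, we use the same symbol for a vertex of a pattern and the vector assigned to it. Sequence indices are suppressed. Constants in $O(\cdot)$ may depend on the circuit, but not on the position in the sequence.

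### A.1 Proof of Theorem 2

**The program.** Assume $k\ge1$. Rewrite the circuit as a program over a set $Z$ of *names*. The names $0,1,x_1,\dots,x_k$ are given. Every other name $z$ is defined from earlier names by a step $z:=a+bc$ or $z:=a-bc$. We record the first kind of step as the *equation* $z=a+bc$, and the second as $a=z+bc$. After copying if necessary, the outputs $f_1,\dots,f_m$ are distinct names other than $0$ and $1$.

Write $z^*$ for the polynomial computed at $z$. Define formal degrees by
$$\deg0=\deg1=0,\qquad \deg x_j=1,\qquad \deg z=\max(\deg a,\deg b+\deg c).$$
If the program has $s$ steps, let $D=2^s$, so that $\deg f_i\le D$. By repeated squaring, append steps that compute names $w_1,\dots,w_k$ with
$$w_j^*=(1+x_j^2)^D,\qquad\deg w_j=2D.$$

**Points and lines.** For all $a,b\in Z$ and $j\le k$, create the following vertices, each with a *template* indexed by the coordinates $0,1,2$:
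$$\text{points:}\quad P(a,b):(\mathbf 1,a,b),\qquad N(b):(0,\mathbf 1,b);$$
$$\text{lines:}\quad V(a):(-a,\mathbf 1,0),\qquad L(a,b):(-a,-b,\mathbf 1),\qquad W(j):(0,\mathbf 1,-w_j).$$
The coordinate in bold is the *pivot*. The support of a vertex omits exactly those coordinates where its template has the constant $0$ or the name $0$.

The following *incidences* are edges with label $0$, for all $a,b,c\in Z$ and $j\le k$:

1. $V(a)$ with $P(a,b)$;
2. $L(a,b)$ with $P(0,a)$, and $L(a,0)$ with $P(c,a)$;
3. $L(0,1)$ with $P(c,c)$;
4. $L(0,b)$ with $P(1,b)$, and $L(a,b)$ with $N(b)$;
5. $W(j)$ with $P(w_j,1)$;
6. $L(a,b)$ with $P(c,d)$, whenever $d=a+bc$ is an equation of the program.

We first bound the effect of errors in these incidences.

**Lemma 9.** *Consider a sequence of assignments of vectors over $K$ to the points and lines, respecting supports. Suppose that all pivots equal $1$, that $P(1,1)=(1,1,1)$, and that all inner products at incidences have absolute value at most $\delta$, where $\delta\to0$.*

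*Define $\hat0=0$, $\hat1=1$, and $\hat z=P(z,0)_1$ for the other names. Put $\hat x=(\hat x_1,\dots,\hat x_k)$ and $R=\max(1,|\hat x_1|,\dots,|\hat x_k|)$. Then*
$$\hat z=z^*(\hat x)+O(\delta R^{\deg z})\qquad\text{for all }z\in Z.\tag{5}$$
*Moreover, $L(0,w_j)_1$ and $W(j)_2$ both equal $-w_j^*(\hat x)+O(\delta R^{2D})$.*

*Proof.* Write $\xi\approx\hat z$ for $\xi=\hat z+O(\delta(1+|\hat z|))$. We use the six kinds of incidence in order.

1. We have $V(a)_0+P(a,b)_1=O(\delta)$. Taking $b=0$, or $b=1$ if $a=1$, gives $-V(a)_0\approx\hat a$. Hence $P(a,b)_1\approx\hat a$ for all $b$.

2. We have $L(a,b)_0+P(0,a)_2=O(\delta)$ and $L(a,0)_0+P(c,a)_2=O(\delta)$. So for fixed $a$, all the numbers $-L(a,b)_0$ and $P(c,a)_2$ are within $O(\delta)$ of each other.

3. We have $L(0,1)_1P(c,c)_1+P(c,c)_2=O(\delta)$. Taking $c=1$ gives $L(0,1)_1=-1+O(\delta)$, so $P(c,c)_2\approx\hat c$ for all $c$. By step 2, $-L(a,b)_0\approx\hat a$ and $P(c,a)_2\approx\hat a$.

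4. We have $L(0,b)_1P(1,b)_1+P(1,b)_2=O(\delta)$ and $P(1,b)_1=1+O(\delta)$. So $-L(0,b)_1\approx\hat b$. Since $L(a,b)_1+N(b)_2=O(\delta)$ for every $a$, also $-L(a,b)_1\approx\hat b$.

5. We have $P(w_j,1)_1+W(j)_2P(w_j,1)_2=O(\delta)$ and $P(w_j,1)_2=1+O(\delta)$. So $-W(j)_2\approx\hat w_j$.

6. For an equation $d=a+bc$, we have $L(a,b)_0+L(a,b)_1P(c,d)_1+P(c,d)_2=O(\delta)$. Substituting the estimates above, we find for either kind of step $z:=a\pm bc$ that
$$\hat z-(\hat a\pm\hat b\hat c)=O(\delta)\big(|\hat z|+|\hat a|+(1+|\hat b|)(1+|\hat c|)\big).\tag{6}$$

Now (5) follows by induction along the program. It is exact for the given names. If it holds for $a,b,c$, then $|\hat a|$ and $(1+|\hat b|)(1+|\hat c|)$ are $O(R^{\deg z})$, and
$$\hat a\pm\hat b\hat c=z^*(\hat x)+O(\delta R^{\deg z}).$$
Because $\delta\to0$, (6) first gives $\hat z=O(R^{\deg z})$, and then gives (5). The final claim follows from (5) and steps 4 and 5. ∎

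**The rest of the pattern.** For each $j\le k$ and each line $Q$, add a copy $Q^j$ with the same support and the same incidences, to the original points. Add vertices $e_0,e_1,e_2$, vertices $e'_1,e'_2$, and vertices $t_{j1},t_{j2}$ for each $j$. The support of $e_i$, $e'_i$ and $t_{ji}$ is $\{i\}$.

The edges labelled $1$ join

- $P(1,1)$ to $e_0,e_1,e_2$, and every other point with pivot coordinate $i$ to $e_i$;
- $e_i$ to $e'_i$ for $i=1,2$, and every original line with pivot coordinate $i$ to $e'_i$;
- $L(0,w_j)$ to $t_{j1}$, $W(j)$ to $t_{j2}$, and every copy $Q^j$ with pivot coordinate $i$ to $t_{ji}$.

Taken in this order, each edge attaches a new vertex, so these edges form a tree. Finally, join $P(f_i,0)$ to $e_1$ by an edge labelled $y_i$. The construction takes polynomial time.

**From $F$ to $g$.** Let $x\in K^k$ satisfy $1+x_j^2\ne0$ for all $j$. Assign to each point and original line its template, with $z^*(x)$ substituted for each name $z$. Let $e_i$ and $e'_i$ be unit vectors, and put
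$$t_{ji}=-e_i/w_j^*(x),\qquad Q^j=-w_j^*(x)\,Q.$$
Then $g$ takes the value $\ell(F(x))$. The condition on $x$ holds on all of $\mathbb R^k$ and on a dense subset of $\mathbb C^k$. This proves the three implications from right to left.

**From $g$ to $F$.** Take a sequence of assignments over $K$ along which $g\to\ell(y)$. We first normalize it.

The pattern is bipartite. One side contains the points, the $e'_i$ and the $t_{ji}$. The other contains the lines, their copies and the $e_i$. Since $\langle P(1,1),e_i\rangle\to1$, the coordinates $\pi_i$ of $P(1,1)$ are eventually nonzero. Divide coordinate $i$ by $\pi_i$ on the first side, and multiply it by $\pi_i$ on the second. This preserves supports and the value of $g$, and makes $P(1,1)=(1,1,1)$.

The edges labelled $1$ now force $e_i$ and $e'_i$ to tend to unit vectors, and the pivots of all points and original lines to tend to $1$. Divide each point and original line by its pivot. We still have $g\to\ell(y)$. So Lemma 9 applies to the points and original lines with some $\delta\to0$, and the edges labelled $y_i$ give $\hat f_i\to y_i$.

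If $\ell(y)\in\operatorname{im}g$, we can use a constant real sequence with $\delta=0$. Then (5) gives $F(\hat x)=y$, which proves the first implication.

For the other two, it suffices to show that $F(\hat x)\to y$ along a subsequence. If $R$ is bounded along a subsequence, this follows from (5). Otherwise, pass to a subsequence on which $R=|\hat x_j|\to\infty$ for a fixed $j$. Then $|w_j^*(\hat x)|=(1+o(1))R^{2D}$, over either field. By Lemma 9, $L(0,w_j)_1$ and $W(j)_2$ also have absolute value $(1+o(1))R^{2D}$.

Each of $t_{j1}$ and $t_{j2}$ has a single nonzero coordinate. So their edges force the pivot of every $Q^j$ to be $1+o(1)$ times $L(0,w_j)_1$ or $W(j)_2$. Divide each $Q^j$ by its pivot. Together with the original points, these lines satisfy the hypotheses of Lemma 9 with
$$\delta=o(R^{-2D}).$$
The values $\hat z$ are the same as before, because they are defined by the points. So (5) gives
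$$\hat f_i-F_i(\hat x)=o(R^{\deg f_i-2D})\to0,$$
and $F(\hat x)\to y$. ∎

### A.2 Proof of Lemma 3

Start from the pattern of Theorem 2, with vertices $U$ and supports $S_u$. Add vertices $b_i,s_i$ for $i=0,1,2$, and make all supports full. Add the edges $b_is_i$ with label $1$, which preserves the forest condition. With label $0$, add

- $b_is_j$ and $b_ib_j$ for $i\ne j$;
- $us_i$ for all $u\in U$ and all $i$;
- $ub_i$ for all $u\in U$ and $i\notin S_u$.

We show that over either field, the new vector of labels is a limit of values of the new Gram map iff the same holds for the old labels and the old map.

Given an assignment for the old pattern, let $b_i$ and $s_i$ be $T$ and $1/T$ times the $i$-th unit vector. As $T\to\infty$, the inner products on the new edges tend to their labels, and the others do not change. This proves one direction.

Conversely, take a sequence for the new pattern along which all inner products tend to their labels. The matrix $(\langle b_i,s_j\rangle)$ tends to the identity, so the $b_i$ eventually form a basis. Write $u=\sum_i\alpha_{ui}b_i$. Since $\langle u,s_j\rangle\to0$ for all $j$, we get $\alpha_{ui}\to0$ for all $i$.

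Put $\kappa_i=\langle b_i,b_i\rangle$. Using $\langle b_i,b_j\rangle\to0$ for $i\neq j$, we find
$$\langle u,v\rangle=\sum_i\kappa_i\alpha_{ui}\alpha_{vi}+o(1),\qquad\langle u,b_i\rangle=\kappa_i\alpha_{ui}+o(1).$$
For $i\notin S_u$, the second formula gives $\kappa_i\alpha_{ui}\to0$. So in the first formula, every term with $i\notin S_u\cap S_v$ tends to zero.

Define $\mu_{ui}=\sqrt{\kappa_i}\,\alpha_{ui}$ for $i\in S_u$ and $\mu_{ui}=0$ otherwise, using the same square root for all $u$. These vectors are real if $K=\mathbb R$, because then $\kappa_i>0$. They respect the old supports and satisfy $\langle\mu_u,\mu_v\rangle=\langle u,v\rangle+o(1)$. ∎

### A.3 Proofs of Theorems 5 and 8

**Hardness for APS.** Apply Theorem 4 with $y=0$ and $t=n$, and Theorem 7 with $h=0$.

**Hardness for ∃ℝ and ∀∃ℝ.** Consider sentences
$$\forall\xi\in[-1,1]^h\ \ \exists\eta\in[-1,1]^{h'}:\ \Phi(\xi,\eta),$$
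where $\Phi$ is built with $\wedge$ and $\vee$ from polynomial inequalities $\tau_\alpha(\xi,\eta)\ge0$. Deciding them is ∀∃ℝ-complete, and ∃ℝ-complete for $h=0$ [Schaefer and Štefankovič, 2024, Corollary 1.3; negating a sentence exchanges the strict and non-strict forms].

Let $\Psi(v)$ be the circuit obtained from $\Phi$ by replacing atom $\alpha$ by a variable $v_\alpha$, $A\wedge B$ by $AB$, and $A\vee B$ by $A+B-AB$. Define
$$F(y,\xi,\eta,\eta',v,s)=\Big(y;\ \ (1+y_i^2)\xi_i-2y_i;\ \ \eta_j^2+\eta_j'^2-1;\ \ v_\alpha^2-v_\alpha;\ \ v_\alpha\tau_\alpha-s_\alpha^2;\ \ \Psi(v)-1\Big),$$
where $y\in\mathbb R^h$ and the indices run over all their values.

If $F$ is bounded along a real sequence, then so are $y,\xi,\eta,\eta',v$ and $s$, in this order. Hence $\operatorname{im}F$ is closed. As $\Phi$ is monotone in its atoms, $(y,0)\in\operatorname{im}F$ iff $\Phi(\xi,\eta)$ holds for some $\eta\in[-1,1]^{h'}$, where $\xi_i=2y_i/(1+y_i^2)$. These $\xi$ range over exactly $[-1,1]^h$. So the sentence is true iff
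$$\mathbb R^h\times\{0\}\subseteq\operatorname{im}F=\operatorname{cl}\operatorname{im}F.$$
Theorem 7 now gives ∀∃ℝ-hardness of inclusion up to closure. For $h=0$, Theorem 4 gives both ∃ℝ-hardness claims.

**Upper bounds over the reals.** The relation $\Sigma=\phi_G(\Lambda,\Omega)$ can be written as $(I-\Lambda)^T\Sigma(I-\Lambda)=\Omega$, and positive definiteness can be expressed with a Cholesky factor. So $\Sigma\in\mathcal M(G)$ is an existential formula of polynomial size. Inclusion up to closure says that for all $\Sigma\in\mathcal M(G)$ and $\varepsilon>0$, some $\Sigma'\in\mathcal M(G')$ has $\|\Sigma-\Sigma'\|^2<\varepsilon$. This is a ∀∃ sentence.

For rational $\Sigma$, the set of $\varepsilon$ such that some $\Sigma'\in\mathcal M(G)$ has $\|\Sigma-\Sigma'\|^2<\varepsilon$ is an interval $(\varepsilon_0,\infty)$. Eliminating one block of quantifiers yields integer polynomials whose coefficients have singly exponential bit length [Basu et al., 2006, Theorem 14.16]. The endpoint $\varepsilon_0$ is a root of a nonzero one among them. By Cauchy's root bound, either $\varepsilon_0=0$ or $\varepsilon_0>2^{-2^B}$, with $B$ polynomial in the input size. The number $2^{-2^B}$ can be defined by $B$ squarings, so membership in $\operatorname{cl}\mathcal M(G)$ is in ∃ℝ.

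**Reductions to APS.** For a graph on $n$ nodes, $\phi_G$ has a polynomial-size circuit, as $(I-\Lambda)^{-1}=\sum_{i<n}\Lambda^i$. After clearing denominators, $\Sigma\in\overline{\mathcal M}(G)$ is the APS instance $\phi_G-\Sigma$.

For inclusion, we replace a generic point of $\mathcal M(G)$ by one with rapidly growing parameters, as in the witness theorem of Blum et al. [1998]. Let $X$ be the closure of the complex image of $\phi_{G'}$. This map has at most $n^2$ components, each of degree at most $2n$. By Bézout's inequality, the irreducible variety $X$ has degree at most $(2n)^{n^2}$. It is therefore the common zero set of the polynomials of at most that degree that vanish on it [Heintz, 1983].

These polynomials form the kernel of the linear map $f\mapsto f\circ\phi_{G'}$. Its matrix has integer entries, and both its dimensions and the bit lengths of its entries are at most $2^{\mathrm{poly}(n)}$. By Cramer's rule, the kernel has an integer basis whose coefficients have bit length at most $2^{\mathrm{poly}(n)}$. So there is a $B$, polynomial in $n$, such that for every basis element $f$, the polynomial $f\circ\phi_G$ has degree below $2^B$ and coefficients of absolute value below $T-1$, where $T=2^{2^B}$.

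Number the parameters of $G$ by $j=0,1,\dots$, and set $\theta_j=T^{2^{Bj}}$. With an indeterminate in place of $T$, this substitution turns a nonzero $f\circ\phi_G$ into a univariate polynomial with the same nonzero coefficients. By Cauchy's bound, that polynomial does not vanish at $T$. So $f(\phi_G(\theta))=0$ iff $f\circ\phi_G\equiv0$, and therefore
$$\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')\iff\phi_G(\theta)\in X.$$
The right-hand side is the APS instance $\phi_{G'}-\phi_G(\theta)$. By repeated squaring, it has a circuit of polynomial size. ∎
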